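\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Xc}{\mathcal{X}_{\mathrm c}}
\newcommand{\Ball}{\mathcal{B}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Control Contraction Metrics Do Not Guarantee Continuous Feedback:
Obstructions under Proportional Error Bounds and Intermittent Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

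\begin{abstract}
Contraction-based model predictive control computes its feedback along minimizing geodesics, and this feedback can jump where the geodesic is not unique.
This paper asks whether the metric also guarantees some continuous feedback, as explicit and learned controllers require.
We answer in the negative in two settings.
The first is that of control-affine predictors with proportional error bounds.
For every contraction rate, factor $\Lambda$, and window length $L$, we construct a smooth, time-invariant, single-input predictor that has a discrete-time robust control contraction metric.
The geodesic feedback stabilizes it under the full error bound.
On the same region, every time-varying continuous function of the last $L$ states is defeated by errors $\Lambda$ times smaller.
Conversely, a uniformly bounded metric always yields a periodic continuous feedback that tolerates the full bound on an explicit region, if the window may depend on the system.
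The second setting is continuous time without uncertainty.
We construct a smooth, time-periodic, control-affine system in $\R^3$, with one input that acts during part of each period, that has a uniformly bounded strong control contraction metric.
No locally bounded measurable memoryless feedback globally stabilizes any of its trajectories in the sense of Filippov, and no continuously differentiable control Lyapunov function exists.
The question remains open for systems that are at once time-invariant, control-affine, and exactly known.
\end{abstract}

\section{Introduction}\label{sec:intro}

A control contraction metric (CCM) certifies, through a pointwise matrix inequality, that every trajectory of a nonlinear system can be tracked exponentially~\cite{MS17}.
Robust CCMs (RCCMs)~\cite{Zhao22} underlie several tube-based model predictive control (MPC) schemes~\cite{SZK23,JL26}.
Higuchi and Sato~\cite{HS26} combined a discrete-time RCCM with Koopman predictors whose errors are proportional to the lifted state and the input~\cite{SafEDMD}.
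They obtained constraint satisfaction and exponential stability for every plant that obeys the error bound.

\subsubsection*{Geodesic Feedback and Continuity}
A CCM supplies only a differential gain.
The input is obtained by integrating this gain along a minimizing geodesic, so it can jump on the cut locus.
This set has measure zero and is usually treated as a technicality.
In practice one would like to avoid both the jumps and the online optimization, by using an explicit function of the lifted state~\cite{SafEDMD}, a learned tracking controller~\cite{SJF20,HCD26}, or a neural approximation of the MPC law~\cite{HKTA18}.
All of these are continuous.
It is therefore basic to know whether a CCM implies that \emph{some} continuous feedback achieves what the geodesic feedback does.

\subsubsection*{Holonomy as an Obstruction}
The integral of the differential gain around a closed loop of states, which we call its holonomy, need not vanish.
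A continuous feedback returns to its initial value around the loop.
It must therefore depart from the input prescribed by the metric somewhere on the loop.
We build systems in which this departure creates a new loop with the same property, so that the failure repeats forever.

For control-affine systems there is an additional difficulty.
The last input is visible in the state, so a memoryless feedback can write information into arbitrarily small variations of the actuated coordinate and thereby open the loop.
In discrete time we erase this information with small proportional errors.
In continuous time we use the fact that a scalar differential equation cannot exchange the order of two points.

\subsubsection*{Related Work}
Manchester and Slotine~\cite{MS17} derive from a CCM an open-loop controller, a sampled-data controller, and a feedback defined almost everywhere.
A continuous feedback is immediate when the gain is integrable, as it is for explicit controllers~\cite{HCD26}, or when minimizing geodesics are unique.
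Avoiding online geodesics remains an active subject~\cite{Tight26}.

The classical obstructions to continuous stabilization do not decide our question.
The conditions of Brockett~\cite{Brockett83} and Coron~\cite{Coron90} hold whenever the linearization is stabilizable, which a CCM guarantees.
The discontinuous MPC example in~\cite{MHER95} has an unstabilizable linearization.
The obstruction in~\cite{BB00} needs a noncontractible state space.
The scalar obstruction in~\cite{SS80} disappears under time-varying feedback, as does Brockett's for controllable driftless systems~\cite{Coron92}.
Our examples evolve on Euclidean spaces and resist time-varying feedback.

We borrow two ideas.
The need for memory when an angle is lifted continuously is familiar from attitude control~\cite{MST13}.
The iteration of a covering property is the standard argument for topological horseshoes~\cite{KY01}.
For the relations between continuous feedback, smooth Lyapunov functions, and measurement noise, see~\cite{Artstein83,LS99}.

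\subsubsection*{Contributions}
We prove the following results.
\begin{itemize}
\item For the uncertain predictors of~\cite{HS26}, continuous feedback cannot retain any fixed fraction of the error margin certified by an RCCM (Theorem~\ref{thm:main}).
For memoryless feedback, six states and one input with a constant input matrix suffice.
Every continuous static feedback fails on an open set of initial states for some fixed smooth plant.
\item Under a uniformly bounded RCCM, a periodic continuous feedback of sufficiently many past states tolerates the full error bound on an explicit region, with almost the same rate (Theorem~\ref{thm:window}).
By Theorem~\ref{thm:main}, no window length works for all systems.
\item In the time-varying setting of~\cite{MS17}, with intermittent actuation and no uncertainty, a strong CCM implies neither a globally stabilizing memoryless feedback in the sense of Filippov nor a continuously differentiable control Lyapunov function (Theorem~\ref{thm:ct} and Corollary~\ref{cor:clf}).
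\end{itemize}
We know of no earlier published example that has a CCM on a Euclidean space and no continuous stabilizing feedback.
Table~\ref{tab:results} lists the restrictions of each example.
None is time-invariant, control-affine, and free of uncertainty at once, and we do not settle that case.

\begin{table*}[t]
\centering
\caption{Systems with a contraction metric and no continuous memoryless stabilizing feedback}
\label{tab:results}
\begin{tabular}{c|ccccc}
\hline
Result & Time & States & Control-Affine & Time-Invariant & Uncertainty \\ \hline
Proposition~\ref{prop:planar} & Discrete & $2$ & No & Yes & None \\
Theorem~\ref{thm:main} with $L=1$ & Discrete & $6$ & Yes & Yes & Proportional \\
Theorem~\ref{thm:ct} & Continuous & $3$ & Yes & No (periodic) & None \\ \hline
\end{tabular}
\end{table*}

\subsubsection*{Organization}
Section~\ref{sec:prelim} recalls the uncertain predictor and its RCCM.
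Section~\ref{sec:dt} contains the discrete-time results, and Section~\ref{sec:ct} the continuous-time results.

\subsubsection*{Notation}
We write $\|x\|$ for the Euclidean norm and $\|x\|_M=\sqrt{x^\top Mx}$.
The closed ball with center $x$ and radius $r$ is $\Ball(x,r)$, and $\mathbf e_j$ is the $j$-th standard basis vector.
We identify $\R^2$ with $\C$ and denote the imaginary unit by $\ii$.
All derivatives $D$ are real derivatives, and smooth means $C^\infty$.
A tangent vector at $x$ is written $\delta x$, and metrics are often given through their quadratic forms.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}
Let $\Phi$ be a $C^1$ lifting map on $\R^n$ with $\Phi(0)=0$ whose first $n$ components are $x$.
The state rows of a bilinear Koopman realization define the predictor
\begin{equation}\label{eq:predictor}
\hat F(x,u)=A\Phi(x)+Bu+\sum_{j=1}^m u_jB_j\Phi(x).
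\end{equation}
As in~\cite{HS26}, the plant satisfies
\begin{align}
x_{k+1}&=\hat F(x_k,u_k)+\xi_k,\label{eq:plant}\\
\|\xi_k\|&\le c_x\|\Phi(x_k)\|+c_u\|u_k\|.\label{eq:bound}
\end{align}
The constraint set $\Zs=\{(x,u)\mid h_j(x,u)\le0\ \forall j\}$ is compact, where the finitely many $h_j$ are $C^1$ and $h_j(0,0)<0$.

\begin{definition}
A \emph{continuous feedback with window $L$} is a law $u_k=\mu_k(x_{k-L+1},\dots,x_k)$ in which every $\mu_k$ is continuous on the whole space.
States with negative index are omitted.
The feedback is \emph{memoryless} if $L=1$, and \emph{static} if in addition $\mu_k$ does not depend on $k$.
\end{definition}

No bound on the size or the modulus of continuity of $\mu_k$ is imposed.

\subsection{Discrete-Time RCCM and Geodesic Feedback}
Let $\mathcal D$ be the set of triples $d=(d_\Phi,d_u,d_x)$ of vectors of norm at most one, and put
\begin{equation}\label{eq:Fd}
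F_d(x,u)=\hat F(x,u)+\bigl(c_x\Phi(x)^\top d_\Phi+c_uu^\top d_u\bigr)d_x.
\end{equation}
Taking $d_\Phi$ and $d_u$ as unit vectors along $\Phi(x)$ and $u$ shows that every successor allowed by~\eqref{eq:plant}--\eqref{eq:bound} equals $F_d(x,u)$ for some $d\in\mathcal D$.
This parametrization and the following condition are those of~\cite{HS26}, except that we bound $M$ on all of $\R^n$.

\begin{assumption}\label{ass:rccm}
There are a $C^1$ symmetric matrix function $M$ with $\alpha_1I\preceq M(x)\preceq\alpha_2I$ on $\R^n$, where $\alpha_1>0$, a continuous gain $K$, and a rate $\rho\in(0,1)$ such that
\begin{equation}\label{eq:rccm}
\Bigl\|\Bigl(\frac{\partial F_d}{\partial x}+\frac{\partial F_d}{\partial u}K(x)\Bigr)\delta x\Bigr\|_{M(F_d(x,u))}
\le\rho\|\delta x\|_{M(x)}
\end{equation}
for all $(x,u)\in\Zs$, $d\in\mathcal D$, and $\delta x\in\R^n$.
\end{assumption}

For an absolutely continuous path $\gamma:[0,1]\to\R^n$ with $\gamma(0)=0$, define its length and its lifted input by
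\[
\len(\gamma)=\int_0^1\|\dot\gamma\|_{M(\gamma)}\,d\sigma,\qquad
\gamma^u(\sigma)=\int_0^\sigma K(\gamma)\dot\gamma\,d\sigma'.
\]
Let $\bar c_j$ be the maximum of $Dh_j(x,u)(\delta x,K(x)\delta x)$ over $(x,u)\in\Zs$ and $\|\delta x\|_{M(x)}\le1$.
We call $\gamma$ \emph{short} if $\bar c_j\len(\gamma)<-h_j(0,0)$ for all $j$.
The \emph{certified region} $\Xc$ is the set of $x$ for which the straight segment from $0$ to $x$ is short.
The next lemma is the usual contraction argument~\cite{MS17,SZK23,HS26}.

\begin{lemma}\label{lem:lift}
Let Assumption~\ref{ass:rccm} hold and let $\gamma$ be short.
Then $(\gamma,\gamma^u)$ lies in $\Zs$.
For every $d\in\mathcal D$, the path $F_d(\gamma,\gamma^u)$ starts at $0$ and has length at most $\rho\len(\gamma)$.
\end{lemma}
\begin{proof}
While $(\gamma,\gamma^u)$ is in $\Zs$, the derivative of $h_j(\gamma,\gamma^u)$ is at most $\bar c_j\|\dot\gamma\|_{M(\gamma)}$.
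Hence every $h_j$ stays negative, and the path cannot leave $\Zs$.
The second claim follows from $F_d(0,0)=0$, the chain rule, and~\eqref{eq:rccm}.
\end{proof}

The \emph{geodesic feedback} is $\kappa(x)=\gamma^u(1)$, where $\gamma$ is any minimizing geodesic from $0$ to $x$.
By Lemma~\ref{lem:lift}, for all $x_0\in\Xc$ and all errors obeying~\eqref{eq:bound}, it satisfies the constraints and gives
\begin{equation}\label{eq:es}
\|x_k\|\le\sqrt{\alpha_2/\alpha_1}\,\rho^k\|x_0\|.
\end{equation}
It is the tube feedback of~\cite{HS26} about the zero nominal trajectory.
That trajectory is feasible for the MPC problem of~\cite{HS26}, with the terminal ingredients constructed there, at every $x_0\in\Xc$.

\section{Continuous Feedback under Proportional Error Bounds}\label{sec:dt}

We first isolate the mechanism in a planar system.
We then build a control-affine system around it, verify its metric, and show how small errors defeat continuous feedback.
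The section ends with the positive result.

\subsection{A Loop with Nonzero Holonomy}
Fix a smooth map $\nu:\C\to\C$ with $|\nu|\le1$ and $\nu(a)=a/|a|$ for $|a|\ge1/2$.
Define
\begin{align*}
\omega(a)\delta a&=\im\bigl(\overline{\nu(a)}\,D\nu(a)\delta a\bigr),\\
J(a)&=D\nu(a)-\ii\nu(a)\omega(a).
\end{align*}
Both are smooth and bounded.
For $|a|\ge1/2$, the form $\omega$ is the differential of $\arg a$, and $J(a)=0$.
The function $p=e^{\ii v}\nu(a)$ of $(a,v)\in\C\times\R$ satisfies
\begin{equation}\label{eq:dp}
\begin{aligned}
\delta p&=e^{\ii v}\bigl(\ii\nu(a)\delta w+J(a)\delta a\bigr),\\
\delta w&:=\delta v+\omega(a)\delta a.
\end{aligned}
\end{equation}
Thus the gain $\delta v=-\omega(a)\delta a$ keeps $p$ constant along the unit circle, and its holonomy around that circle is $-2\pi$.

\begin{proposition}\label{prop:planar}
The system $a^+=\exp\bigl(\ii\pi\im(e^{\ii u}\nu(a))\bigr)$, with $a\in\C$ and $u\in\R$, has a uniformly bounded CCM of any rate $\rho\in(0,1)$.
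Under every continuous memoryless feedback, each step maps the unit circle onto itself.
Hence the equilibrium $a=1$ does not attract that circle uniformly.
\end{proposition}
\begin{proof}
Take $K=-\omega$ and $\|\delta a\|_M^2=|\delta a|^2+(\pi/\rho)^2|J(a)\delta a|^2$.
Since $|a^+|=1$, we have $J(a^+)=0$, and~\eqref{eq:dp} gives
\[
\|\delta a^+\|_M=|\delta a^+|\le\pi|J(a)\delta a|\le\rho\|\delta a\|_M.
\]
For continuous $\mu$, the map $a\mapsto e^{\ii\mu(a)}a$ of the unit circle has degree one.
Its imaginary part therefore takes every value in $[-1,1]$.
\end{proof}

\subsection{A Control-Affine System and Its Metric}
Fix an integer $L\ge1$ and numbers $s\in(0,1)$ and $q>0$.
Let $\psi:\R\to[0,1]$ be smooth with $\psi=1$ on $(-\infty,-1/2]$, $\psi(1)=0$, and $|\psi'|\le1$.
The state is
\[
y=(a_1,\dots,a_{L+1},v,z)\in\C^{L+1}\times\R^2.
\]
With input $\tilde u\in\R$, actuator error $e\in\R$, and $p=e^{\ii v}\nu(a_{L+1})$, consider
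\begin{equation}\label{eq:sys}
\begin{aligned}
a_1^+&=\exp(\ii q\im p),& a_{\ell+1}^+&=a_\ell\quad(1\le\ell\le L),\\
v^+&=\tilde u+e,& z^+&=sz+\psi(\re p).
\end{aligned}
\end{equation}
The point $y_{\mathrm e}=(1,\dots,1,0,0)$ is an equilibrium for $\tilde u=e=0$.
The delay line $a_1,\dots,a_{L+1}$ stores an angle only modulo $2\pi$.
The coordinate $z$ keeps the state large after a failure, so that a proportional bound leaves room for the error $e$.

Put $\delta w=\delta v+\omega(a_{L+1})\delta a_{L+1}$.
We use the gain $\delta\tilde u=-\omega(a_L)\delta a_L$ and the metric
\begin{equation}\label{eq:metric}
\begin{aligned}
\|\delta y\|_M^2&=\sum_{\ell=1}^{L+1}Q_\ell+\delta w^2+s^2\delta z^2,\\
Q_\ell&=\frac{s^{2\ell}}{q^2}|\delta a_\ell|^2+s^{-2(L+1-\ell)}|J(a_\ell)\delta a_\ell|^2.
\end{aligned}
\end{equation}
Since $\omega$ and $J$ are smooth and bounded, so are the gain and the metric, and the metric is uniformly positive definite.

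\begin{lemma}\label{lem:metric}
For every constant $d_0\in[-1,1]$, system~\eqref{eq:sys} with $e=s^2d_0z$ and the above gain satisfies $\|\delta y^+\|_M^2\le6s^2\|\delta y\|_M^2$ at all $(y,\tilde u)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:dp}, $|\delta p|^2\le2(\delta w^2+Q_{L+1})$.
Since $|a_1^+|=1$, we have $J(a_1^+)=0$ and $Q_1^+\le s^2|\delta p|^2$.
The delay line gives $Q_{\ell+1}^+=s^2Q_\ell$ for $\ell\le L$.
Moreover,
\begin{align*}
\delta w^+&=\delta\tilde u+s^2d_0\delta z+\omega(a_L)\delta a_L=s^2d_0\delta z,\\
(\delta z^+)^2&\le2s^2\delta z^2+2|\delta p|^2.
\end{align*}
Adding these terms yields
\[
\|\delta y^+\|_M^2\le s^2\sum_{\ell=1}^LQ_\ell+3s^2|\delta p|^2+3s^4\delta z^2,
\]
which is at most $6s^2\|\delta y\|_M^2$.
\end{proof}

The rate and the admissible error in Lemma~\ref{lem:metric} do not depend on $q$.
The next lemma shows that the error tolerated by continuous feedback tends to zero as $q$ grows.

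\subsection{Small Actuator Errors Defeat Continuous Feedback}

\begin{lemma}\label{lem:adversary}
Let $\beta\in(0,1]$, $P=\lceil2\pi/\beta+3\rceil^L$, and $q=2\pi P/\sin\beta$.
For every continuous feedback with window $L$ applied to~\eqref{eq:sys}, there are an initial state
\begin{equation}\label{eq:init}
y_0=(1,\dots,1,v_0,1),\qquad|v_0-\pi|\le\beta,
\end{equation}
and errors $|e_k|\le\beta$ such that $z_k\ge s^L$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Call a set of states \emph{critical} if it has the form
\[
\{(a_1,\dots,a_{L+1},v+\sigma,z)\mid|\sigma|\le\beta\}
\]
with $|a_\ell|=1$ for all $\ell$, $e^{\ii v}a_{L+1}=-1$, and $z\ge s^L$.
The states~\eqref{eq:init} form a critical set.
Suppose that $y_0,\dots,y_{k-1}$ have been fixed and that $y_k$ can still be chosen freely in a critical set.
We show that, for some $j\in\{0,\dots,L\}$, we can fix $y_k,\dots,y_{k+j}$, all with $z\ge s^L$, so that $y_{k+j+1}$ is again free in a critical set.
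The lemma then follows by induction.

The states $y_k,\dots,y_{k+L}$ and the inputs $\tilde u_k,\dots,\tilde u_{k+L}$ are continuous functions of
\[
(\sigma,e_k,\dots,e_{k+L-1})\in\Omega:=[-\beta,\beta]^{L+1}.
\]
At time $k$ we have $p=-e^{\ii\sigma}$ with $\cos\sigma>1/2$.
At time $k+1$, therefore,
\begin{equation}\label{eq:step}
a_1=\exp(-\ii q\sin\sigma),\qquad z_{k+1}=sz_k+1.
\end{equation}
In particular, $z_{k+1+j}\ge s^j$ for $j\ge0$, and all $a_\ell$ remain on the unit circle.
At time $k+j$, the entry $a_L$ equals $e^{\ii\theta_j}$, where $\theta_j$ is constant on $\Omega$ for $j<L$ and $\theta_L=-q\sin\sigma$.
Consider the continuous functions
\[
w_j=\tilde u_{k+j}+\theta_j:\Omega\to\R,\qquad0\le j\le L.
\]
If some $w_j$ takes a value in $\pi+2\pi\Z$, fix $y_k,\dots,y_{k+j}$ accordingly.
As $e_{k+j}$ ranges over $[-\beta,\beta]$, the state $y_{k+j+1}$ then ranges over a critical set, as required.

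Suppose that no $w_j$ takes such a value.
Since $\Omega$ is connected, the range of each $w_j$ lies in an open interval of length $2\pi$.
The same then holds for $\tilde u_{k+j}$ with $j<L$.
For each of the $P+1$ numbers
\[
\sigma_r=\arcsin(2\pi r/q)\in[0,\beta],\qquad r=0,\dots,P,
\]
choose $e_k,\dots,e_{k+L-1}\in[-\beta,\beta]$ successively so that $v_{k+1},\dots,v_{k+L}$ belong to $\beta\Z$.
Each of these $L$ coordinates has at most $2\pi/\beta+3$ possible values.
Hence two indices $r\ne r'$ produce the same $v_{k+1},\dots,v_{k+L}$.

By~\eqref{eq:step}, both indices give $a_1=1$ and the same $z$ at time $k+1$.
They thus give the same $y_{k+1}$, and by~\eqref{eq:sys} the same $y_{k+2},\dots,y_{k+L}$.
These $L$ states determine $\tilde u_{k+L}$.
The two values of $w_L$ therefore differ by $2\pi|r-r'|\ge2\pi$, a contradiction.
\end{proof}

\subsection{Loss of the Certified Error Margin}
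A rescaling of $v$ and $z$ turns the error of Lemma~\ref{lem:metric} into the leading part of the unstructured uncertainty~\eqref{eq:Fd}.
This gives the main result.

\begin{theorem}\label{thm:main}
Let $\rho\in(0,1)$, $\Lambda\ge1$, and an integer $L\ge1$ be given, and put $n=2L+4$.
There exist a smooth lifting map $\Phi$, a single-input predictor $\hat F(x,u)=A\Phi(x)+Bu$ on $\R^n$, a box $\Zs$, and constants $c_x=c_u=c>0$ and $r_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:rccm} holds with rate $\rho$.
Hence the geodesic feedback satisfies the constraints and~\eqref{eq:es} on $\Xc$ for all errors obeying~\eqref{eq:bound}.
\item[(b)] For every continuous feedback with window $L$, there is a solution of~\eqref{eq:plant} with $x_0\in\Xc$ such that
\[
\|\xi_k\|\le\frac c\Lambda\|x_k\|\quad\text{and}\quad\|x_k\|\ge r_0\qquad\forall k\ge0.
\]
\item[(c)] For every continuous static feedback, there are a smooth map $E:\R^n\to\R^n$ with $\|E(x)\|\le(c/\Lambda)\|x\|$ and a nonempty open subset of $\Xc$ on which the feedback fails for the plant $\hat F(x,u)+E(x)$.
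Every closed-loop trajectory from this subset violates the constraints or satisfies $\|x_k\|\ge r_0/2$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s=\rho/3$ and $\beta=s^{L+2}/(2\Lambda)$, and take $q$ from Lemma~\ref{lem:adversary}.

\emph{Constraints.}
Require every real coordinate of $(y-y_{\mathrm e},\tilde u)$ to lie in $[-R,R]$, with the obvious affine functions $h_j$.
The gain is bounded and~\eqref{eq:metric} is uniformly bounded above and below, so the $\bar c_j$ are bounded independently of $R$.
Fix $R$ so large that the segment from $y_{\mathrm e}$ to each point of $\Ball(y_{\mathrm e},5)$ is short.
The states~\eqref{eq:init} lie in the interior of this ball.

\emph{Predictor.}
For $\varepsilon\in(0,1)$, introduce
\begin{gather*}
x=T(y-y_{\mathrm e}),\qquad T=\diag(I_{2L+2},\varepsilon,\varepsilon^{-1}),\\
u=\varepsilon\tilde u,\qquad c=s^2\varepsilon^2,\qquad r_0=s^L/\varepsilon.
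\end{gather*}
Let $\hat F$ be~\eqref{eq:sys} with $e=0$ in these coordinates, and let
\[
\Phi(x)=\bigl(x,\ \exp(\ii q\im p)-1,\ \psi(\re p)\bigr)\in\R^{n+3}.
\]
Then $\Phi(0)=0$, and $\hat F$ is linear in $(\Phi(x),u)$ with $B=\mathbf e_{n-1}$.
We transport the metric, the gain, and the constraints to the new coordinates.
This preserves lengths, the constants $\bar c_j$, and inequality~\eqref{eq:rccm}.

\emph{Proof of (a).}
In the coordinates $(y,\tilde u)$, the uncertain term of~\eqref{eq:Fd} is
\begin{align*}
&c\bigl(\Phi(x)^\top d_\Phi+ud_u\bigr)T^{-1}d_x\\
&\quad=s^2\varepsilon^2\Bigl(\frac{z\,d_{\Phi,n}}{\varepsilon}+O(1)\Bigr)
\Bigl(\frac{d_{x,n-1}}{\varepsilon}\mathbf e_{n-1}+O(1)\Bigr)\\
&\quad=s^2d_0z\,\mathbf e_{n-1}+O(\varepsilon),
\end{align*}
where $d_0=d_{\Phi,n}d_{x,n-1}\in[-1,1]$.
The $O$-terms hold together with their first derivatives in $(y,\tilde u)$, uniformly on the fixed box and in $d\in\mathcal D$.
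As $\varepsilon\to0$, the maps $F_d$ thus converge in $C^1$, uniformly in $d$, to the maps of Lemma~\ref{lem:metric}.
The metric is continuous and uniformly positive definite, and $6s^2<\rho^2$.
Hence~\eqref{eq:rccm} holds for all small $\varepsilon$, and we fix one such value.

\emph{Proof of (b).}
Apply Lemma~\ref{lem:adversary} to the feedback written in the coordinates $(y,\tilde u)$.
The resulting solution starts in the interior of $\Xc$ and has $\|x_k\|\ge z_k/\varepsilon\ge r_0$.
Its errors $\xi_k=\varepsilon e_kB$ satisfy
\begin{equation}\label{eq:half}
\|\xi_k\|\le\varepsilon\beta=\frac{cr_0}{2\Lambda}\le\frac c{2\Lambda}\|x_k\|.
\end{equation}

\emph{Proof of (c).}
Let $\mu$ be the feedback, put $G(x)=\hat F(x,\mu(x))$, and take the solution from (b).
Stop it at the first index $j$ at which $(x_j,\mu(x_j))\notin\Zs$ or $x_j$ repeats an earlier state.
If there is no such index, compactness of $\Zs$ gives $j'<j$ with $\|x_j-x_{j'}\|<cr_0/(2\Lambda)$.
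We then replace $x_j$ by $x_{j'}$ and stop there.
In all cases $x_0,\dots,x_{j-1}$ are distinct, and~\eqref{eq:half} gives
\[
\|x_{k+1}-G(x_k)\|<(c/\Lambda)\|x_k\|,\qquad k<j.
\]
Choose $r\in(0,r_0/4)$ so small that the balls $\Ball(x_k,2r)$, $k<j$, are disjoint and
\[
\|x_{k+1}-G(x)\|+r\le(c/\Lambda)\|x\|\quad\text{on }\Ball(x_k,2r).
\]
We also require $\Ball(x_0,r)\subset\Xc$.
If the constraints are violated at $x_j$, we require that they be violated throughout $\Ball(x_j,r)$.

Let $E_k$ be a smooth map within $r/2$ of $x_{k+1}-G$ on $\Ball(x_k,2r)$.
Let $\chi_k$ be a smooth function with values in $[0,1]$ that equals one on $\Ball(x_k,r)$ and is supported in $\Ball(x_k,2r)$.
Then $E=\sum_{k<j}\chi_kE_k$ obeys the required bound, and $G+E$ maps $\Ball(x_k,r)$ into $\Ball(x_{k+1},r/2)$ for $k<j$.
A trajectory from $\Ball(x_0,r)$ therefore either violates the constraints at time $j$ or visits these balls forever.
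\end{proof}

\begin{remark}
The theorem covers every continuous function of a continuous lifted state, whatever the dictionary, including dictionaries of up to $L-1$ delayed states.
It also covers every continuous approximation of a static MPC law.
The failure is not caused by the constraints, since (b) allows inputs of any size and $R$ may be taken as large as desired.
\end{remark}

\begin{remark}
The theorem concerns the state-space description~\eqref{eq:plant}--\eqref{eq:bound}, on which the controller and the stability proof of~\cite{HS26} rest.
We make no claim about the residual in the remaining lifted coordinates, or that the plants arise by sampling a differential equation.
Controllers that store an internal state or their own past inputs are not covered.
\end{remark}

\subsection{Recovery of the Margin with a Long Window}
Continuity can be restored by propagating a path instead of recomputing a geodesic, as in the open-loop and sampled-data controllers of~\cite{MS17}.
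The additional point here is to reconstruct the unknown $d$ continuously.

\begin{theorem}\label{thm:window}
Let Assumption~\ref{ass:rccm} hold, and let $\rho<\rho_1<\rho_2<1$.
Let the integer $L\ge1$ satisfy $\sqrt{\alpha_2/\alpha_1}\,\rho_1^L\le\rho_2^L$.
Then there is an $L$-periodic continuous feedback with window $L$ that satisfies the constraints and gives
\[
\|x_k\|\le\sqrt{\alpha_2/\alpha_1}\,\rho_2^k\|x_0\|
\]
for all $x_0\in\Xc$ and all errors obeying~\eqref{eq:bound}.
\end{theorem}
\begin{proof}
Choose $\iota>0$ with $\sqrt{\alpha_2}(1+c_x+c_u)\iota\le\rho_1-\rho$.
The feedback constructs a path $\gamma_k$ from $0$ to $x_k$ and applies $u_k=\gamma_k^u(1)$.
If $L$ divides $k$, then $\gamma_k$ is the straight segment.

Given $\gamma_k$ and $x_{k+1}$, put $\tau=\iota\len(\gamma_k)$ and $\xi=x_{k+1}-\hat F(x_k,u_k)$.
If $\tau=0$, let $d=0$ and $r=0$.
Otherwise, let
\begin{gather*}
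d_\Phi=\frac{\Phi(x_k)}{\max\{\|\Phi(x_k)\|,\tau\}},\qquad
d_u=\frac{u_k}{\max\{\|u_k\|,\tau\}},\\
r=c_x\Phi(x_k)^\top d_\Phi+c_uu_k^\top d_u,\quad
d_x=\frac{\xi}{\max\{\|\xi\|,r,\tau\}}.
\end{gather*}
Then $d\in\mathcal D$.
Let $\hat\gamma_{k+1}$ traverse $F_d(\gamma_k,\gamma_k^u)$ on $[0,1/2]$, and the segment from its endpoint to $x_{k+1}$ on $[1/2,1]$.
If $L$ does not divide $k+1$, set $\gamma_{k+1}=\hat\gamma_{k+1}$.

Equip paths with the norm $\int_0^1\|\dot\gamma\|\,d\sigma$.
All operations above are continuous where $\tau>0$.
They are also continuous at the zero path, because $F_d(0,0)=0$ and $F_d$ is locally Lipschitz uniformly in $d$.
Hence $u_k$ is a continuous function of the at most $L$ states since the last reset.

Suppose that $\gamma_k$ is short and that $\xi$ obeys~\eqref{eq:bound}.
We have $\Phi(x_k)^\top d_\Phi\ge\|\Phi(x_k)\|-\tau$ and $u_k^\top d_u\ge\|u_k\|-\tau$, so $\|\xi\|\le r+(c_x+c_u)\tau$.
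The appended segment thus has Euclidean length
\[
\|\xi-rd_x\|\le\max\{\|\xi\|,r,\tau\}-r\le(1+c_x+c_u)\tau.
\]
Lemma~\ref{lem:lift} now gives $(x_k,u_k)\in\Zs$ and $\len(\hat\gamma_{k+1})\le\rho_1\len(\gamma_k)$.
A reset multiplies the length by at most $\sqrt{\alpha_2/\alpha_1}$.
By induction, $\len(\gamma_k)\le\rho_2^k\len(\gamma_0)$ and every $\gamma_k$ is short.
The bounds on $M$ complete the proof.
\end{proof}

\section{Memoryless Feedback in Continuous Time}\label{sec:ct}

We now remove the uncertainty.
Consider
\begin{equation}\label{eq:ct}
\dot x=f(x,t)+B(t)u,\qquad x\in\R^3,\ u\in\R.
\end{equation}
A \emph{strong CCM} consists of a smooth metric $M(x,t)$ with $\alpha_1I\preceq M\preceq\alpha_2I$, a smooth gain $K(x,t)$, and a rate $\lambda>0$ such that, with $A_K=\partial f/\partial x+BK$,
\begin{equation}\label{eq:strong}
\begin{gathered}
\partial_BM=0,\\
\partial_tM+\partial_fM+A_K^\top M+MA_K\preceq-2\lambda M.
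\end{gathered}
\end{equation}
Here $\partial_f$ and $\partial_B$ are directional derivatives in $x$.
Under the gain $\delta u=K\delta x$, the norm $\|\delta x\|_M$ then decays at rate $\lambda$ along every trajectory, for every input.
Every trajectory is consequently exponentially stabilizable from every initial state by sampled-data feedback~\cite{MS17}.

\subsection{System Construction}
Write $x=(a,v)$ with $a=x_1+\ii x_2$ and $v=x_3$.
Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,2]$ and $\chi(r)=r^2$ for $r\ge3$.
Put $\eta=1000$ and
\[
\Gamma(v)=\Bigl(1-\frac{\cos\pi v}{\eta}\Bigr)e^{2\pi\ii v}.
\]
For a large parameter $N$, define the vector fields
\begin{align*}
X_1&=\bigl(\ii va-\chi(|a|)a,\ 0\bigr),\\
X_2&=-N\bigl(0,\ x_2,\ x_3+x_3^3\bigr),\\
X_3&=(\ln4)\,x+\tfrac\pi2\bigl(-x_3,\ 0,\ x_1\bigr),\\
X_4&=\bigl(\Gamma(v),\ 0\bigr).
\end{align*}
Let $b\ge0$ be smooth, with support in $(0,1)$ and integral one.
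For $t\in[0,7)$, set
\begin{equation}\label{eq:example}
B(t)=b(t)\mathbf e_3,\qquad f(x,t)=\sum_{j=1}^4b(t-1-j)X_j(x),
\end{equation}
and extend both with period $7$.
The input acts on $[0,1]$, the drift acts on $[2,6]$, and nothing moves on $[1,2]$ and $[6,7]$.
Let $\Pi$ be the flow map from time $2$ to time $6$.

Let $S$ be the time-one map of $\dot a=-\chi(|a|)a$.
Then $S(a)=a$ for $|a|\le2$, $|S|\le3$, and $\|DS\|\le1$.
Define
\[
g(x)=4\re\bigl(e^{\ii v}S(a)\bigr),\qquad\Pi_\infty(x)=\bigl(\Gamma(g(x)),\,g(x)\bigr).
\]

\begin{lemma}\label{lem:flow}
There is $C\ge0$ such that $\delta x^\top DX_j(x)\delta x\le C\|\delta x\|^2$ for all $j$, $x$, and $\delta x$.
In particular, the drift is forward complete.
As $N\to\infty$, we have $\Pi\to\Pi_\infty$ and $D\Pi\to D\Pi_\infty$ uniformly on $\R^3$.
\end{lemma}
\begin{proof}
For $X_1$, the quadratic form is at most $|a||\delta a||\delta v|-\chi(|a|)|\delta a|^2$.
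This is at most $\frac32\|\delta x\|^2$ for $|a|\le3$, and at most $\frac14\delta v^2$ for $|a|\ge3$.
The form is nonpositive for $X_2$, and $DX_3$ and $DX_4$ are bounded.

The time-one map of $X_1$ is $(a,v)\mapsto(e^{\ii v}S(a),v)$.
Its planar component is bounded and has bounded derivative.
The time-one map of $X_2$ fixes $x_1$ and multiplies $x_2$ by $e^{-N}$.
It sends $x_3$ to a number of modulus at most $(e^{2N}-1)^{-1/2}$, with derivative between $0$ and $e^{-N}$.
The composition of these two maps therefore tends to $(g/4,0,0)$, uniformly together with its derivative.
The time-one maps of $X_3$ and $X_4$ are smooth and independent of $N$.
They send $(g/4,0,0)$ to $(0,0,g)$ and then to $(\Gamma(g),g)$, and $g$ is bounded.
\end{proof}

\subsection{Contraction Metric}

\begin{lemma}\label{lem:ctmetric}
For all large $N$, system~\eqref{eq:example} has a strong CCM with period $7$ and a bounded gain.
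\end{lemma}
\begin{proof}
Put $J_S=DS-\ii S\omega$ and $\delta w=\delta v+\omega(a)\delta a$.
For $\tau\in[0,1]$, define
\[
\|\delta x\|_{M_\tau}^2=|\delta a|^2+\eta^2|J_S(a)\delta a|^2+\eta^{2\tau}\delta w^2.
\]
These metrics do not depend on $v$ and are uniformly bounded above and below.
As in~\eqref{eq:dp},
\[
|\delta g|\le4\bigl(3|\delta w|+|J_S\delta a|\bigr)\le\frac{4\sqrt{10}}\eta\|\delta x\|_{M_1}.
\]
For $1/2\le|a|\le2$, the quantity $|J_S\delta a|$ is the size of the radial part of $\delta a$.
The tangent of the curve $v\mapsto(\Gamma(v),v)$ thus has $|\delta a|\le6.3$, $\eta|J_S\delta a|\le\pi$, and $\delta w=1+2\pi$.
Its $M_0$-norm is less than $11$.
Hence $\|D\Pi_\infty\delta x\|_{M_0}\le0.14\|\delta x\|_{M_1}$, and Lemma~\ref{lem:flow} gives, for large $N$,
\begin{equation}\label{eq:return}
\|D\Pi(x)\delta x\|_{M_0(\Pi(x))}\le\tfrac14\|\delta x\|_{M_1(x)}\qquad\forall x,\delta x.
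\end{equation}

Take the gain $\delta u=-(\ln\eta)\delta w$.
We construct $\tilde M(x,t)$ on $[0,7]$ such that $\|\delta x\|_{\tilde M}$ is nonincreasing along every trajectory.

On $[0,1]$, let $\tilde M=M_{\tau(t)}$ with $\tau(t)=\int_0^tb$.
For every input, $a$ and $\delta a$ are constant and $\frac d{dt}\delta w=-b(t)(\ln\eta)\delta w$.
Thus $\|\delta x\|_{\tilde M}$ is constant.

On $[2,6]$, let $\varphi_t$ be the flow map from time $t$ to time $6$, and let $\bar b(t)=\sum_{j=1}^4b(t-1-j)$.
Set
\[
\tilde M=4D\varphi_t^\top M_0(\varphi_t)D\varphi_t+\varepsilon_0\exp\Bigl(2C\int_t^6\bar b\Bigr)I.
\]
Along solutions of the variational equation, the first quadratic form is constant and, by Lemma~\ref{lem:flow}, the second is nonincreasing.
Since $\|D\varphi_t\|\le e^{4C}$, this metric is uniformly bounded above, and it is at least $\varepsilon_0I$.
By~\eqref{eq:return}, $\tilde M(\cdot,2)\preceq M_1$ for small $\varepsilon_0>0$.
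Also, $\tilde M(\cdot,6)\succeq4M_0$.

On $[1,2]$, interpolate from $M_1$ to $\tilde M(\cdot,2)$ with weight $\tau(t-1)$.
On $[6,7]$, interpolate from $\tilde M(\cdot,6)$ to $4M_0$ with weight $\tau(t-6)$.
On both intervals the state is at rest and the metric is nonincreasing.

The function $\tilde M$ does not depend on $t$ near the junctions, and $\tilde M(\cdot,7)=4\tilde M(\cdot,0)$.
With $\lambda=(\ln2)/7$, the metric $M=e^{-2\lambda t}\tilde M$ therefore extends smoothly with period $7$.
It is independent of $v$ whenever $B(t)\ne0$, so it satisfies~\eqref{eq:strong}.
\end{proof}

\subsection{Topological Obstruction}
Because flows are injective, the drift cannot close an arc of states into a loop.
We use instead an arc that passes over itself.

\begin{definition}
A \emph{curl} is a continuous path $(a(\sigma),v(\sigma))$, $\sigma\in[\sigma_0,\sigma_1]$, with $3/4\le|a|\le5/4$, such that $a$ is a closed path with winding number one about $0$ and $v(\sigma_1)>v(\sigma_0)$.
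\end{definition}

\begin{lemma}\label{lem:curl}
For all large $N$, the following holds.
For every curl and each sign $\epsilon\in\{-1,1\}$, the image under $\Pi$ of some subpath, possibly reversed, is a curl on which $\epsilon v\ge1$.
\end{lemma}
\begin{proof}
Along a curl, a continuous branch of $w=v+\arg a$ increases by more than $2\pi$.
Hence $g=4|a|\cos w$ takes a value of at least $3$ and a value of at most $-3$.
Choose a subpath, reversed if necessary, on which $g$ runs from $2\epsilon-3/4$ to $2\epsilon+3/4$ and stays between these values.
Let $I_-$ be its parameter interval up to the first time at which $g=2\epsilon-1/4$.
Let $I_+$ be the interval after the last time at which $g=2\epsilon+1/4$.

Write the image of the subpath under $\Pi$ as $(r(\sigma)e^{\ii\theta(\sigma)},\hat v(\sigma))$.
By Lemma~\ref{lem:flow}, we can choose $\theta$ continuous so that $(r,\theta,\hat v)$ is uniformly close to
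\[
\bigl(1-\eta^{-1}\cos\pi g,\ 2\pi g,\ g\bigr).
\]
The distance tends to zero as $N\to\infty$, independently of the curl.
On $I_-\times I_+$, consider
\[
\Delta(\sigma,\sigma')=\bigl(\theta(\sigma')-\theta(\sigma)-2\pi,\ r(\sigma')-r(\sigma)\bigr).
\]
Write $g(\sigma)=2\epsilon-\frac12+\zeta$ and $g(\sigma')=2\epsilon+\frac12+\zeta'$.
Then $\Delta$ is uniformly close to
\[
\Delta_0(\zeta,\zeta')=\bigl(2\pi(\zeta'-\zeta),\ \eta^{-1}(\sin\pi\zeta+\sin\pi\zeta')\bigr).
\]
On the square $[-1/4,1/4]^2$, the map $\Delta_0$ vanishes only at the origin, where its Jacobian is nonsingular.
Its winding number along the boundary is thus $\pm1$.
The map $(\sigma,\sigma')\mapsto(\zeta,\zeta')$ sends each side of $I_-\times I_+$ onto the corresponding side of the square, preserving the corners.
For large $N$, the winding number of $\Delta$ along the boundary of $I_-\times I_+$ is therefore $\pm1$, and $\Delta$ has a zero $(\sigma,\sigma')$.

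On $[\sigma,\sigma']$, the planar part of the image is closed and has winding number one.
For large $N$, we also have $3/4\le r\le5/4$ and $|\hat v-g|<1/4$.
Since $g(\sigma')-g(\sigma)\ge1/2$ and $\epsilon g\ge5/4$, it follows that $\hat v(\sigma')>\hat v(\sigma)$ and $\epsilon\hat v\ge1$.
\end{proof}

For a discontinuous feedback $\mu$, we use Filippov solutions~\cite{Filippov88}.
That is, $\mu(x,t)$ is replaced by the intersection over $r>0$ of the closed convex hulls of the essential range of $\mu(\cdot,t)$ on $\Ball(x,r)$.
For continuous $\mu$, these are the classical solutions.

\begin{theorem}\label{thm:ct}
For all large $N$, the smooth periodic system~\eqref{eq:ct},~\eqref{eq:example} has a strong CCM and the following property.
Let $u=\mu(x,t)$ be any locally bounded Borel measurable feedback for which no Filippov solution escapes to infinity in finite time.
Then, for every sequence $\epsilon_k\in\{-1,1\}$, some Filippov solution satisfies
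\begin{equation}\label{eq:itinerary}
\epsilon_kx_3(7k)\ge1\qquad\forall k\ge1.
\end{equation}
In particular, there is no curve $x^\star(t)$ to which all solutions converge.
\end{theorem}
\begin{proof}
Fix $N$ for which Lemmas~\ref{lem:ctmetric} and~\ref{lem:curl} hold.
Suppose first that $\mu$ is bounded and Lipschitz in $x$, uniformly in $t$.
Solutions then exist for all $t\ge0$, are unique, and depend continuously on the initial state.

During $[7k,7k+1]$, the coordinate $a$ is constant and $v$ solves the scalar equation $\dot v=b(t-7k)\mu(a,v,t)$.
The endpoints of a curl have the same $a$, so they solve the same equation and keep their order.
The feedback thus maps curls to curls.

Start from the curl $(e^{2\pi\ii\sigma},\sigma)$, $\sigma\in[0,1]$.
Lemma~\ref{lem:curl} gives nested compact intervals $[0,1]\supset I_1\supset I_2\supset\cdots$ such that the solutions with parameters in $I_k$ form, at time $7k$, a curl on which $\epsilon_kv\ge1$.
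A parameter in their intersection gives~\eqref{eq:itinerary}.

For general $\mu$, let $\mu_j$ be obtained by truncating $\mu$ at $\pm j$ and mollifying in $x$ over balls of radius $1/j$.
Let $x^j$ be a solution for $\mu_j$ that starts on the initial curl and satisfies~\eqref{eq:itinerary}.
For each integer $\ell\ge2$, let $t_j^\ell\in(0,\infty]$ be the first time at which $\|x^j\|=\ell$.
For fixed $\ell$, the paths stopped at $t_j^\ell$ have a common Lipschitz constant on each bounded time interval.
Along a diagonal subsequence, $t_j^\ell\to t^\ell$ and the stopped paths converge locally uniformly, for every $\ell$.
This defines a limit path $x$ on $[0,t^\infty)$, where $t^\infty=\sup_\ell t^\ell$.

On bounded sets and for large $j$, the value $\mu_j(x,t)$ lies in the closed convex hull of the essential range of $\mu(\cdot,t)$ on $\Ball(x,1/j)$.
The derivatives $\dot x^j$ converge weakly in $L^2$ on compact subintervals of $[0,t^\infty)$.
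By Mazur's lemma, convex combinations of their tails converge almost everywhere, so $x$ is a Filippov solution.
If $t^\infty<\infty$, then $\|x(t^\ell)\|=\ell$ for every $\ell$, which is excluded.
Hence $t^\infty=\infty$, and~\eqref{eq:itinerary} passes to the limit.

Finally, choose $\epsilon_k$ with $\epsilon_kx_3^\star(7k)\le0$.
Then $\|x(7k)-x^\star(7k)\|\ge1$ for all $k\ge1$.
\end{proof}

Artstein's partition-of-unity argument~\cite{Artstein83} now shows that no differentiable function can replace the Riemannian energy.

\begin{corollary}\label{cor:clf}
Let $x^\star$ be a trajectory of the system in Theorem~\ref{thm:ct} on $[0,\infty)$, and put $\varrho=\|x-x^\star(t)\|$.
There are no $C^1$ function $V(x,t)$ and class-$\mathcal K_\infty$ functions $\phi_1,\phi_2,\phi_3$ with $\phi_1(\varrho)\le V\le\phi_2(\varrho)$ and
\[
\inf_{u\in\R}\bigl(\partial_tV+\partial_{f+Bu}V\bigr)<-\phi_3(\varrho)\quad\text{whenever }\varrho>0.
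\]
\end{corollary}
\begin{proof}
Suppose that they exist, and choose $r>0$ with $\phi_2(r)<\phi_1(1)$.
Near each point of the closed set $\{\varrho\ge r\}$, some constant input gives $\dot V<-\phi_3(r)$.
This inequality is affine in $u$, so a partition of unity yields a smooth feedback that satisfies it on the whole set.
Every closed-loop solution then exists for all time and eventually has $V\le\phi_2(r)$, hence $\varrho<1$.
This contradicts~\eqref{eq:itinerary} when $\epsilon_kx_3^\star(7k)\le0$.
\end{proof}

\begin{remark}
There is no conflict with~\cite{MS17}.
Its sampled-data controller remembers the last sample, and its almost-everywhere feedback makes no claim about Filippov solutions on the cut locus.
Theorem~\ref{thm:ct} shows that this exceptional set cannot in general be removed by choosing another metric or another memoryless feedback.
The proof uses the fact that $B(t)$ vanishes while the drift acts.
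\end{remark}

\section{Conclusion}\label{sec:conclusion}

A contraction metric can certify behavior that no continuous memoryless feedback reproduces.
For time-invariant control-affine predictors with proportional error bounds, continuous feedback with any prescribed window can lose an arbitrarily large factor of the certified error margin.
A sufficiently long window recovers the full margin on the certified region.
For time-periodic systems with intermittent actuation, a strong CCM can coexist with the failure of every locally bounded measurable memoryless feedback in the sense of Filippov, even without uncertainty.
In these settings, a guarantee that the geodesic feedback has an explicit continuous replacement needs an assumption beyond the metric inequality, such as an integrable gain or a region free of cut points.
It remains open whether a CCM implies continuous stabilizability for exactly known, time-invariant, control-affine systems.

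\end{document}
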